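# WHEN DOES COUPLING MATTER FOR QUADRATIC GRAPH FEATURES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Products of spectral graph coordinates split into a block inside the linear span and a complementary block. A recent construction shows that the coupling between them can cancel the benefit of the complement. How strong is that coupling when the graph is sampled rather than designed? We answer this question on closed manifolds of dimension $n\ge2$, as the sample size and then the number $d$ of coordinates grow. The $d(d+1)/2$ products become equivalent, in spectral norm, to about $2^nd$ linear coordinates with explicit Fejér weights. Their coupling obeys an area law. Its share of the squared Frobenius norm of the product kernel has a leading term of order $d^{-1/n}$, whose coefficient is an $H^{1/2}$ energy of the density along geodesics. This coefficient vanishes on nearest-neighbor graphs for every smooth positive density, and on fixed-radius graphs only for the uniform one. The fitted classifiers inherit the distinction. On nearest-neighbor graphs, coupled and decoupled scores agree asymptotically for all labelings that satisfy two linear constraints. On fixed-radius graphs with nonuniform sampling, order $d^{1-1/n}$ constraints are necessary and sufficient.

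## 1 INTRODUCTION

Multiplying spectral coordinates in pairs is an inexpensive way to enlarge a graph classifier. Anonymous (2026) separates the effect of doing so into three parts: a reweighting of the linear features, a block of complementary directions, and a coupling between the two. That paper constructs a weighted complete graph on which the complement gives perfect classification, while coupling erases the improvement. On such a graph, an ablation of the complement is misleading.

Most graphs used for learning join nearby sample points. For these graphs it is natural to ask: **which property of the data does coupling measure, and when can it be ignored?**

We find that **coupling measures the mismatch between the distribution of the data and the volume of the geometry that the graph sees**. A nearest-neighbor graph adapts its geometry so that the two coincide. Its coupling then vanishes at leading order, although the complement keeps a fixed share of the product energy. A fixed-radius graph does not adapt, and its coupling persists in a thin shell of frequencies at the spectral cutoff.

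| Graph | $\lVert PJQ\rVert_F^2/\lVert J\rVert_F^2$ | Label directions affected |
|---|---|---|
| Arbitrary | need not decay | at most $2(d+1)$ (Anonymous, 2026) |
| Fixed radius, nonuniform density | $\asymp d^{-1/n}$, explicit coefficient | $\asymp d^{1-1/n}$ |
| Nearest neighbors, any density | $O(d^{-2/n})$ | at most $2$ |

Table 1: **The graph construction decides the size of the coupling.** Here $J$ is the product kernel and $PJQ$ is its cross block. The last two rows summarize Theorems 2 and 3.

We first identify the product kernel, then compute its cross block, and finally pass to classifiers fitted on randomly placed labels.

## 2 Related work: products, continuum limits and Szegő asymptotics

The classifiers and the coupling path are those of Anonymous (2026), whose general bounds on the cross term give no decay in $d$. Calder & García Trillos (2022) prove the spectral convergence that we use. The conformal geometry of nearest-neighbor constructions is described by Berry & Sauer (2019).

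Lu et al. (2019) bound the frequencies present in a product of eigenfunctions. Wyman (2022) sharpens that bound and computes sums of squared triple products by counting Euclidean triangles; Wyman et al. (2026) treat more factors. Those sums describe averaged diagonal entries of the product kernel in the eigenbasis. Coupling is off-diagonal, so we need an approximation of the whole operator.

On tori, the squared spectral projector is a Fejér kernel (Leimbach & van Suijlekom, 2024). Gariboldi & Gigante (2022) transplant Fejér-type kernels to manifolds through the wave parametrix, which is also the method of our Lemma 1. Squared normalized kernels are known elsewhere as Berezin transforms (Ioos et al., 2020; Alvarez et al., 2026).

The order $d^{1-1/n}$ is familiar from commutators with spectral projectors (Laptev & Safarov, 1996). The geodesic $H^{1/2}$ energy appears in the strong Szegő theorems of Guillemin & Okikiolu (1997a;b); see also Laptev et al. (1998). Formally differentiating their determinant asymptotics predicts the limit in our Lemma 4. We prove that lemma directly, using an idea of Zelditch (1996): matrix elements determine the spectral measure of the geodesic flow. These tools are established. Our contributions are the operator approximation of the product kernel, the reduction of its coupling to this energy, and the resulting dichotomy for classifiers.

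## 3 A common classifier and a sampling model

Let $L$ be the Laplacian of an $N$-vertex graph, with orthonormal eigenpairs $(\lambda_j^N,u_j^N)$ in increasing order. Fix $\theta\ge0$ and take diffusion time $t=\theta/\lambda_d^N$. Row $i$ of $\Phi$ is the normalization to unit length of $(e^{-t\lambda_j^N/2}u_j^N(i))_{j\le d}$. Put $G=\Phi\Phi^\top$. The pairwise products $\Psi$ have Gram matrix $J=\Psi\Psi^\top=G\circ G$.

Let $P$ project orthogonally onto $\mathrm{col}[\mathbf 1,\Phi]$, and put $Q=I-P$. For a graph penalty $H\succ0$, the coupling path is

$$K_\gamma=H^{-1}+\frac{G}{\alpha_\ell}+\frac{PJP+QJQ+\gamma(PJQ+QJP)}{\alpha_q},\qquad 0\le\gamma\le1. \tag{1}$$

The Full model has $\gamma=1$ and the Decoupled model has $\gamma=0$. The Parallel model keeps only $PJP$ in the last numerator.

Given targets $y$ on a set $S$ of $m$ vertices, the free-intercept ridge fit $U=\mathcal S_Ky$ is determined by

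$$U=K_{:,S}\,\eta+c\mathbf 1,\qquad \eta=y-U_S,\qquad \mathbf 1^\top\eta=0. \tag{2}$$

Several classes are fitted one column at a time. We measure $y$ and $U$ in their root-mean-square norms, written $\|\cdot\|_{\rm rms}$.

**Sampled graphs.** Let $(M,g)$ be a smooth, closed, connected manifold of dimension $n\ge2$ and volume one. The vertices $x_i$ are independent draws from $d\mu=w\,d\mathrm{vol}_g$, with $w$ smooth and positive. Let $(\lambda_j,u_j)$ be orthonormal eigenpairs of $\mathcal L=-w^{-1}\mathrm{div}_g(w\nabla)$ on $L^2(\mu)$.

We assume *spectral consistency*. After a scalar rescaling of $L$, for each fixed $j$ and in probability,

$$\lambda_j^N\to\lambda_j,\qquad \frac1N\sum_i\big(\sqrt N\,u_j^N(i)-u_j(x_i)\big)^2\to0. \tag{3}$$

The choice of eigenbasis $(u_j)$ may depend on $N$.

Suppose the data have a smooth positive density $\rho$ on an orientable Euclidean submanifold with induced metric $g_0$. Calder & García Trillos (2022, Theorems 2.4–2.8) give (3), after orthonormalizing within eigenspaces, with limit proportional to $-\rho^{-1}\mathrm{div}_{g_0}(\rho^s\nabla)$. The exponent depends on the construction:

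- For radius-$\varepsilon$ graphs with $(\log N/N)^{1/n}\ll\varepsilon\ll1$, it is $s=2$.
- For $k$-nearest-neighbor graphs with $\log N\ll k\ll N$, it is $s=1-2/n$.

Matching Dirichlet forms gives $g\propto\rho^{1-s}g_0$ and $w\propto\rho^{1+n(s-1)/2}$. Therefore

$$w\propto\rho^{1+n/2}\quad\text{for fixed radius},\qquad w\equiv1\quad\text{for nearest neighbors}. \tag{4}$$

**Order of limits.** We consider only cutoffs with $\lambda_d<\lambda_{d+1}$, and put $\nu=\sqrt{\lambda_d}\asymp d^{1/n}$. A statement holds *for large $N$* if, for each sufficiently large fixed $d$, its probability tends to one as $N\to\infty$. Constants never depend on $d$, $m$ or $N$.

## 4 WHAT ARE THE PRODUCTS, AND WHAT COUPLES THEM?

### 4.1 The products are linear features with Fejér weights

Let $p$ be the probability density on $\mathbb R^n$ proportional to $e^{-\theta|\xi|^2}\mathbf 1_{|\xi|\le1}$, and let $\omega_n$ be the volume of the unit ball. Define

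$$h(|\xi|)=\omega_n\,(p*p)(\xi).$$

This function is positive on $[0,2)$ and zero beyond. It is Lipschitz because $p$ is bounded and of bounded variation. At $\theta=0$, it is the relative overlap of two unit balls.

Let $\widetilde G$ be the Gram matrix of the row-normalized *linear* coordinates

$$\Big(h\big(\sqrt{\lambda_j^N/\lambda_d^N}\big)^{1/2}\,u_j^N(i)\Big)_j .$$

By Weyl's law, these use $(2^n+o(1))d$ eigenvectors.

**Theorem 1 (Linear equivalent of the products).** *For large $N$,*

$$\|J-\widetilde G\|_F\le Cd^{-1/n}\|J\|_F,\qquad \|J-\widetilde G\|_2\le Cd^{-1/(2n)}\|J\|_2 .$$

*With $\xi,\xi'$ independent of density $p$, the complement carries the share*

$$\|Q\Psi\|_F^2/\|\Psi\|_F^2=\Pr(|\xi+\xi'|>1)+o(1)\qquad(d\to\infty).$$

Both the filter and the limiting share depend only on $n$ and $\theta$. On a surface at $\theta=0$, the share is $3\sqrt3/(4\pi)\approx0.41$. Thus the weak coupling found below is not caused by a small complement.

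### 4.2 An area law: coupling measures variation of the density

Let $x(s)$ be a unit-speed geodesic of $g$ with uniformly distributed initial point and direction. Define

$$\mathcal E(w)=\frac1\pi\int_0^\infty\frac{\mathbb E\big[w(x(s))-w(x(0))\big]^2}{s^2}\,ds,\qquad c_{n,\theta}=\frac{h(1)^2}{2\int_0^2h(r)^2r^{n-1}dr}.$$

The energy $\mathcal E(w)$ vanishes exactly when $w$ is constant. On a flat torus it is a multiple of $\sum_k|k||\widehat w(k)|^2$.

**Theorem 2 (Area law for coupling).** *There is a bounded sequence $\mathcal E_d\ge0$, depending only on $(M,g,w)$, such that for large $N$,*

$$\frac{\|PJQ\|_F}{\|J\|_F}=\left(\frac{c_{n,\theta}\,\mathcal E_d}{\nu\int_Mw^2\,d\mathrm{vol}}\right)^{1/2}+O(\nu^{-1}). \tag{5}$$

*It has the following properties.*

*(a) If $w\equiv1$, then $\mathcal E_d=0$ for every $d$.*

*(b) On every manifold, $\liminf_{d\to\infty}\mathcal E_d=\mathcal E(w)$.*

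*(c) If the periodic geodesics have measure zero, then $\mathcal E_d\to\mathcal E(w)$.*

Together with (4), this gives the two rates in Table 1.

**Why it happens.** Row normalization removes the density from the entries of $J$. Summing over vertices puts it back. Thus $J$ acts approximately as multiplication by $w$, followed by the filter $h$. The filter preserves the low-frequency space, so only the multiplication couples that space to its complement. A smooth multiplier shifts frequencies by an amount of order one. It therefore moves only the order $\nu^{n-1}$ modes near the surface of the frequency ball across the cutoff, out of order $\nu^n$ modes inside.

**Some geometric hypothesis is needed.** Take $k$ copies of the 128-vertex graph in Theorem 1 of Anonymous (2026), keep its diffusion time, and set $d=2k$. Join the copies by edges whose weights tend to zero. Then $J$ and the projector onto $\mathrm{col}\,\Phi$ become block diagonal, with the same nonzero cross term in each block. By (17) below, including $\mathbf 1$ in $P$ changes the ratio in (5) by only $O(k^{-1/2})$. The ratio therefore stays bounded away from zero.

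## 5 WHICH LABELINGS FEEL THE COUPLING?

A small Frobenius share could still matter for particular targets, so we now compare fitted scores.

Fix $a,b,\sigma>0$ and a penalty $H\succeq\sigma I$. Draw $S$ uniformly among sets of size $m=m(d)\ge d$, and take $\alpha_\ell=am/d$ and $\alpha_q=bm/d$. These are fixed penalties when $m$ is proportional to $d$, and mean-loss penalties in general.

Write $U_\gamma$ for the fit under $K_\gamma$, and $\widetilde U$ for the fit under the linear-feature kernel $H^{-1}+G/\alpha_\ell+\widetilde G/\alpha_q$. Put $\delta_d=d^{-1/(2n)}\log^3d$.

**Theorem 3 (Two constraints or an area law).** *The following hold with probability tending to one as $N\to\infty$ and then $d\to\infty$.*

*(a) For every $y\in\mathbb R^m$, $\|U_1-\widetilde U\|_{\rm rms}\le\delta_d\|y\|_{\rm rms}$.*

*(b) If $w\equiv1$, there is a subspace of $\mathbb R^m$ of codimension at most two on which*

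$$\sup_{0\le\gamma\le1}\|U_\gamma-U_1\|_{\rm rms}\le\delta_d\|y\|_{\rm rms}.$$

*(c) Suppose $w$ is nonconstant and $m/(d\log d)\to\infty$. Let $k_\epsilon$ be the least codimension of a subspace on which $\|U_0-U_1\|_{\rm rms}\le\epsilon\|y\|_{\rm rms}$. For each sufficiently small fixed $\epsilon>0$,*

$$c\,d^{1-1/n}\le k_\epsilon\le C\epsilon^{-2}d^{1-1/n}.$$

**What an ablation shows.** On the subspace in (b), the Full–Parallel score difference equals the Decoupled–Parallel difference up to $\delta_d\|y\|_{\rm rms}$. Coupling therefore cannot hide a substantial change in scores. For $\|y\|_{\rm rms}\le1$ and $\kappa>0$, at most a fraction $\delta_d^2/\kappa^2$ of the vertices have a Full score of magnitude above $\kappa$ and a Decoupled score of the opposite sign.

**The two constraints.** They arise solely because $P$ includes the constant vector, and they disappear if $P$ projects onto $\mathrm{col}\,\Phi$.

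They are also harmless for many random tasks. Split the labeled points into cells and give each cell an independent fair sign. The projection of $y$ onto any fixed two-dimensional space has expected squared rms norm at most twice the largest cell's share of the labels. The fitting operators are bounded in probability (Appendix A.5). Hence, when $w\equiv1$, the whole path collapses in probability whenever that share tends to zero.

## 6 Discussion and Conclusion

On a sampled manifold, quadratic enrichment is asymptotically a choice of linear spectral filter. This suggests a direct control for an enrichment gain: retain the eigenvectors up to $4\lambda_d$ and weight them by $h$. Coupling is a smaller effect, concentrated at the cutoff and governed by the density. Among the limits $-\rho^{-1}\mathrm{div}(\rho^s\nabla)$, only the nearest-neighbor exponent removes its leading term for every density.

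The results have limits. They take $N\to\infty$ before $d\to\infty$, and their rates are slow in high intrinsic dimension. In this regime the graph correction acts essentially as an additional ridge term on the labeled points. We do not cover boundaries, a fixed number of neighbors, or vanishing regularization. In particular, we make no quantitative claim about the ten-neighbor image graphs of Anonymous (2026). When periodic geodesics have positive measure, we determine the order of the coupling and the lower limit of its coefficient, but do not prove convergence.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendix A gives the proofs and states the published results that they use.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Proofs

### A.1 Notation and cited results

The real functions $e_j=\sqrt w\,u_j$ are orthonormal in $L^2(\mathrm{vol})$. They are eigenfunctions of

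$$A=\big(-\Delta_g+w^{-1/2}\Delta_g\sqrt w\big)^{1/2},$$

where the second term is a smooth potential. The eigenvalues are $\nu_j=\sqrt{\lambda_j}$. Let $\Pi$ be the $L^2(\mathrm{vol})$ projector onto $e_1,\dots,e_d$, and let $\Pi^\perp=I-\Pi$.

Write $r_{xy}$ for geodesic distance, $s_j(\cdot)$ for singular values, and $\mathrm{OP}^k$ for classical pseudodifferential operators of order $k$. The operator $A\in\mathrm{OP}^1$ has principal symbol $|\xi|$.

**(F1) Weyl laws** (Hörmander, 1968; Duistermaat & Guillemin, 1975). Uniformly in $x$,

$$\sum_{\nu_j\le s}e_j(x)^2=(2\pi)^{-n}\omega_ns^n+O\big((1+s)^{n-1}\big).$$

If periodic geodesics have measure zero, the remainder integrated over $M$ is $o(s^{n-1})$.

**(F2) Hadamard parametrix** (Hörmander, 1985, §17.4). Fix $r_0>0$ sufficiently small, and let $\mathcal D=r^{-1}\partial_r$ act on functions of $r=|\xi|$. For $|s|<r_0$, as distributions in $s$,

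$$\cos(sA)(x,y)=\sum_{k=0}^{k_0}\frac{a_k(x,y)}{(2\pi)^n}\int_{\mathbb R^n}e^{ir_{xy}\xi_1}\,\mathcal D^k\cos(s|\xi|)\,d\xi+R(s,x,y).$$

The $a_k$ are bounded, $a_0=1+O(r_{xy}^2)$, and all terms vanish for $r_{xy}>|s|$. For large $k_0$, the remainder is $C^1$, and hence $|R|\le C|s|$.

**(F3) Egorov's theorem and the local Weyl law** (Hörmander, 1985, Chapters 18, 25 and 29; see also Sogge, 2014). The operator $w_s=e^{isA}we^{-isA}$ lies in $\mathrm{OP}^0$. Its principal symbol $f_s$ is $w$ transported by the geodesic flow for time $s$. A commutator has principal symbol $-i$ times the Poisson bracket. For $Z\in\mathrm{OP}^0$, $d^{-1}\operatorname{tr}\Pi Z$ tends to the mean of its principal symbol on the unit cosphere bundle.

Let $Y\in\mathrm{OP}^{-1}$ have principal symbol $y_{-1}$. Apply the last statement to $YA$ and sum by parts, using $n\ge2$. Also $s_j(Y)\le C(1+\nu_j)^{-1}$, since $Y(I+A)$ is bounded. These observations give

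$$\operatorname{tr}\Pi Y=(2\pi)^{-n}\int_{|\xi|\le\nu}y_{-1}\,dx\,d\xi+o(\nu^{n-1}),\qquad \sum_{j\le d}s_j(Y)^2=o(\nu^{n-1}). \tag{6}$$

**(F4) Matrix concentration** (Tropp, 2012; 2016). For independent positive-semidefinite $D\times D$ matrices $W_i$,

$$\mathbb E\Big\|\sum W_i\Big\|\le C\Big(\Big\|\sum\mathbb EW_i\Big\|+\log(2D)\,\mathbb E\max_i\|W_i\|\Big).$$

If $\sum\mathbb EW_i=I$ and $\|W_i\|\le R$, then $\frac12I\preceq\sum W_i\preceq2I$ with probability at least $1-2De^{-c/R}$.

### A.2 Approximating the continuum kernels

**Lemma 1 (Transplanting a radial kernel).** *Let $F$ be smooth, radial and supported in $\{|z|<r_0\}\subset\mathbb R^n$, with Fourier transform $f(|\xi|)$. For $q\in\{1,2,\infty\}$,*

$$\sup_x\|f(A)(x,\cdot)-F(r_{x\,\cdot})\|_{L^q(M)}\le C\,\||z|F\|_{L^q(\mathbb R^n)}.$$

*Proof.* We have $f(A)=\int F(z)\cos(z_1A)\,dz$. By (F2),

$$f(A)(x,y)=\sum_ka_k(x,y)F_k(r_{xy})+O(\||z|F\|_1),$$

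where $F_k$ is the radial Schwartz function with transform $\mathcal D^kf$.

The identity $\nabla\widehat F_k=\xi\widehat F_{k+1}$ gives $\nabla F_{k+1}=zF_k$, so $F_{k+1}(r)=-\int_r^{r_0}sF_k(s)\,ds$. On $[0,r_0]$, integration from $r$ to $r_0$ is bounded on $L^1(r^{n-1}dr)$ and on $L^\infty$, and hence on $L^2(r^{n-1}dr)$. Thus $\|F_k\|_q\le C\||z|F\|_q$ for $1\le k\le k_0$.

The same bound holds for $(a_0-1)F$ and, by Hölder's inequality, for the remainder. Normal coordinates have bounded Jacobian, which transfers these bounds to $M$. □

From here on, $G,J,\widetilde G$ denote the continuum kernels built from $(\lambda_j,u_j)$, acting on $L^2(\mu)$. The corresponding graph matrices carry a subscript $N$. Define

$$\|X\|_\star=\max\Big\{\|X\|_{\rm op},\ d^{-1/2}\sup_x\|X(x,\cdot)\|_2,\ d^{-1/2}\sup_y\|X(\cdot,y)\|_2,\ d^{-1}\sup|X|\Big\}.$$

This norm is submultiplicative by Cauchy–Schwarz, and $\|X\|_{\rm HS}\le\sqrt d\,\|X\|_\star$. Replacing $\mu$ by $\mathrm{vol}$ changes these norms of a kernel only by bounded factors.

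Put $T=h(A/\nu)$ and $T_1=\omega_np(A/\nu)$, where $p$ is read as a radial profile. Their kernels act on $L^2(\mu)$ as $\widehat J=Tw$ and $\widehat G=T_1w$.

In $L^2(\mu)$, let $P^\circ$ project onto the $d$ normalized coordinates, and let $P_w$ project onto $\operatorname{ran}\Pi$. Write $Q^\circ$ and $Q_w$ for their complements.

**Lemma 2 (Kernel estimates).** *The $\star$-norms of $\widehat J,\widehat G,P_w$ are bounded, and*

$$\|dJ-\widehat J\|_\star\le C\nu^{-1/2},\qquad \|dJ-\widehat J\|_{\rm HS}\le C\nu^{n/2-1}, \tag{7}$$

$$\|dG-\widehat G\|_\star+\|d\widetilde G-\widehat J\|_\star+\|P^\circ-P_w\|_\star\le C\nu^{-1}, \tag{8}$$

$$\|dJ\|_{\rm op}\asymp1,\qquad \|dJ\|_{\rm HS}^2=\big(1+O(\nu^{-1})\big)\,nd\int_0^2h^2r^{n-1}dr\int_Mw^2\,d\mathrm{vol}. \tag{9}$$

*Proof.* Let $B(z)=\int e^{iz\cdot\xi}p(\xi)\,d\xi$. The standard stationary-phase bound for a smooth function on a ball gives $|B(z)|\le C(1+|z|)^{-(n+1)/2}$.

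Put $d_0=(2\pi)^{-n}\omega_n\nu^n=d(1+O(\nu^{-1}))$. The Fourier transforms of $d_0B(\nu z)$ and $d_0B(\nu z)^2$ are $\omega_np(\xi/\nu)$ and $h(|\xi|/\nu)$.

Multiply both functions by a smooth radial cutoff $\chi$, equal to one near zero and supported in $\{|z|<r_0\}$. This convolves their transforms with a fixed Schwartz function of integral one. At $|\xi|=r$, the transforms change by at most

$$C\nu^{-1}\mathbf 1_{r\le\nu}+C(1+|r-\nu|)^{-2n}\qquad\text{and}\qquad C\nu^{-1}\big(1+(r-2\nu)_+\big)^{-2n},$$

respectively. The second bound uses the Lipschitz property of $h$.

For any multiplier $k$, the entries of $k(A)$ are bounded by $\sup_x\sum_j|k(\nu_j)|e_j(x)^2$. Its squared row norms equal $\sum_j|k(\nu_j)|^2e_j(x)^2$. We bound these sums for the two changes by applying (F1) to unit intervals, and we apply Lemma 1 to the truncated functions. Writing $B_\nu(x,y)=B(\nu r_{xy})$, we obtain:

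| Difference | Entries | Rows in $L^2$ | Operator norm |
|---|---|---|---|
| $T_1-dB_\nu$ | $O(\nu^{n-1})$ | $O(\nu^{(n-1)/2})$ | not needed |
| $T-dB_\nu^2$ | $O(\nu^{n-1})$ | $O(\nu^{n/2-1})$ | $O(\nu^{-1}\log\nu)$ |

The last entry uses $q=1$ and Schur's test. Removing $\chi$ preserves these bounds, because $|1-\chi|\le C|z|$ and the exponential map has bounded Jacobian up to the diameter. Replacing $d_0$ by $d$ also preserves them.

In particular, $T_1(x,x)$ and $T(x,x)$ equal $d(1+O(\nu^{-1}))$. The factor $\sqrt w$ cancels under row normalization, so

$$dG(x,y)=\zeta(x)T_1(x,y)\zeta(y),\qquad \zeta(x)=\big(d/T_1(x,x)\big)^{1/2}=1+O(\nu^{-1}).$$

The same relation holds between $d\widetilde G$ and $T$, with its own normalizing factor. The kernels of $T$ and $T_1$ have bounded $\star$-norm by (F1). This proves the first two bounds in (8).

It follows that $G-B_\nu$ has entries $O(\nu^{-1})$ and row norms $O(\nu^{-(n+1)/2})$. Also $G+B_\nu$ has entries at most $2$ in magnitude and row norms $O(\nu^{-n/2})$. Their entrywise product is $J-B_\nu^2$. Hence the rows of $d(J-B_\nu^2)$ have norms $O(\nu^{n-1})$, $O(\nu^{n/2-1})$ and $O(\nu^{-1/2})$ in $L^\infty$, $L^2$ and $L^1$. This proves (7).

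For the projectors, let $\mathbf e=(e_j)_{j\le d}$, so that $|\mathbf e|^2\le Cd$. The normalized coordinates span the same space as the components of $\zeta\mathbf e$. Thus

$$P_w(x,y)=\mathbf e(x)^\top\Gamma^{-1}\mathbf e(y),\qquad P^\circ(x,y)=\zeta(x)\mathbf e(x)^\top\Gamma_\zeta^{-1}\mathbf e(y)\zeta(y),$$

where $\Gamma=\int\mathbf e\mathbf e^\top d\mu$ and $\Gamma_\zeta=\int\zeta^2\mathbf e\mathbf e^\top d\mu$. The spectrum of $\Gamma$ lies in $[\min w,\max w]$, and $\|\Gamma_\zeta-\Gamma\|_2=O(\nu^{-1})$. This bounds $\|P_w\|_\star$ and completes (8).

Finally, $\|T\|_{\rm op}\asymp1$, so (7) gives the first part of (9). Since $\int|z|B^4<\infty$, normal coordinates give

$$\iint B_\nu^4\,d\mu\,d\mu=\nu^{-n}\Big(\int B^4\int_M w^2\,d\mathrm{vol}+O(\nu^{-1})\Big).$$

By Plancherel, $\nu^{-n}\int B^4=(n/d_0)\int_0^2h^2r^{n-1}dr$. The $L^2$ row bound for $J-B_\nu^2$ now gives the second part. □

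### A.3 The cross block

For a bounded operator $Z$, both $Q_wZP_w$ and $\Pi^\perp Z\Pi$ represent the induced map $\operatorname{ran}\Pi\to L^2/\operatorname{ran}\Pi$. They use the equivalent norms of $L^2(\mu)$ and $L^2(\mathrm{vol})$. Hence, uniformly in $Z$, $j$ and $d$,

$$s_j(Q_wZP_w)\asymp s_j(\Pi^\perp Z\Pi). \tag{10}$$

Write $w_{kj}=\int we_je_k\,d\mathrm{vol}$. For $j\le d<k$, we have $|h(\nu_k/\nu)-h(1)|\le C(\nu_k-\nu_j)/\nu$. Since $[A,w]$ is bounded,

$$\|\Pi^\perp(T-h(1))w\Pi\|_{\rm HS}\le C\nu^{-1}\|[A,w]\Pi\|_{\rm HS}\le C\nu^{n/2-1}. \tag{11}$$

Combining (7), (8), (10) and (11) gives

$$d\,\|Q^\circ JP^\circ\|_{\rm HS}=h(1)\Big(\frac{nd}{2\nu}\mathcal E_d\Big)^{1/2}+O(\nu^{n/2-1}),\qquad \mathcal E_d:=\frac{2\nu}{nd}\|Q_wwP_w\|_{\rm HS}^2. \tag{12}$$

We first study the unweighted block $\Pi^\perp w\Pi$. By Bochner's theorem, there is a finite measure $\beta$ on $[0,\infty)$ with

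$$\mathbb E[w(x(0))w(x(s))]=\int\cos(su)\,d\beta(u).$$

Since $\int_0^\infty2(1-\cos su)s^{-2}ds=\pi u$, we have $\mathcal E(w)=\int u\,d\beta$. Define

$$\tau_d=\frac{2\nu}{nd}\sum_{j\le d<k}w_{kj}^2\,\boldsymbol\delta_{\nu_k-\nu_j},\qquad N_d(\delta)=\#\{j\le d:\nu_j\ge\nu_{d+1}-\delta\}.$$

**Lemma 3 (Frequency jumps across the cutoff).** *The measures $u\,d\tau_d(u)$ converge weakly to $u^2d\beta(u)$. The total mass of $\tau_d$ is bounded, and $\tau_d([0,\delta])\le C\nu^{1-n}N_d(\delta)$.*

*Proof.* Expand $\operatorname{tr}\Pi[w,[A,w_s]]$ in the eigenbasis. The terms with both indices at most $d$ cancel, leaving

$$\int u\cos(su)\,d\tau_d=\frac{\nu}{nd}\operatorname{tr}\Pi[w,[A,w_s]].$$

The double commutator has order $-1$ and principal symbol $\partial_xw\cdot\partial_\xi\dot f_s$, where the dot denotes $\partial_s$. The function $\dot f_s$ is homogeneous of degree zero, and $\dot f_0=\partial_xw\cdot\xi/|\xi|$. The divergence theorem in each fiber gives

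$$\int_{|\xi|\le\nu}\partial_xw\cdot\partial_\xi\dot f_s\,dx\,d\xi=n\omega_n\nu^{n-1}\,\mathbb E[\dot f_0\dot f_s].$$

By (6), for each $s$,

$$\int u\cos(su)\,d\tau_d\to\mathbb E[\dot f_0\dot f_s]=\int u^2\cos(su)\,d\beta.$$

Lévy's continuity theorem, applied to the symmetrized measures, gives weak convergence.

A jump of size at most $\delta$ starts from one of $N_d(\delta)$ indices, and $\sum_kw_{kj}^2\le\|w\|_\infty^2$. This proves the last bound. The total mass is bounded because $N_d(1)=O(\nu^{n-1})$ and $\tau_d([1,\infty))\le\int u\,d\tau_d$. □

**Lemma 4 (The weight in the projector does not change the limit).** *The sequence $\mathcal E_d$ is bounded and has properties (a)–(c) of Theorem 2.*

*Proof.* Boundedness follows from (10) and Lemma 3. Property (a) holds because $Q_wP_w=0$.

*Step 1: a quantity shared by both projectors.* Let $*$ and $\dagger$ denote adjoints in $L^2(\mathrm{vol})$ and $L^2(\mu)$. Define

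$$\langle Z_1,Z_2\rangle_w=\frac{2\nu}{nd}\operatorname{tr}\big[(Q_wZ_1P_w)^\dagger\,Q_wZ_2P_w\big].$$

Define $\langle\cdot,\cdot\rangle_0$ in the same way with $\Pi$ and $*$. Then $\mathcal E_d=\|w\|_w^2$. Cyclicity of the trace on $\operatorname{ran}\Pi$ gives

$$\langle Z_1,Z_2\rangle_w-\langle Z_2^\dagger,Z_1^\dagger\rangle_w=\frac{2\nu}{nd}\operatorname{tr}P_w[Z_1^\dagger,Z_2],$$

and the corresponding unweighted identity.

The operator $P_w-\Pi=(\Pi w\Pi)^{-1}\Pi w\Pi^\perp$ has rank at most $d$. By Lemma 3,

$$\|P_w-\Pi\|_{\rm HS}^2=O(\nu^{n-1}). \tag{13}$$

Von Neumann's trace inequality and (6) therefore give $\operatorname{tr}(P_w-\Pi)Y=o(\nu^{n-1})$ for every fixed $Y\in\mathrm{OP}^{-1}$.

Fix $Z_1,Z_2\in\mathrm{OP}^0$. The operator $Z_1^\dagger=w^{-1}Z_1^*w$ differs from $Z_1^*$ by an element of $\mathrm{OP}^{-1}$. Hence $[Z_1^\dagger,Z_2]$ and $[Z_1^*,Z_2]$ have the same symbol of order $-1$. By (6),

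$$\langle Z_1,Z_2\rangle_w-\langle Z_2^\dagger,Z_1^\dagger\rangle_w=\langle Z_1,Z_2\rangle_0-\langle Z_2^*,Z_1^*\rangle_0+o(1). \tag{14}$$

Also, (6) and (10) give $\|Z_1^\dagger\|_w\le C\|Z_1^*\|_0+o(1)$.

*Step 2: the part of $w$ that raises frequency.* Fix $0<\delta<1$, and let $\psi_\delta(u)=\min(1,u_+/\delta)$. By Fejér's theorem, there is a trigonometric polynomial $\psi(u)=\sum_lc_le^{is_lu}$ with

$$0\le\psi\le1,\qquad |\psi(u)-\psi_\delta(u)|\le\delta\quad\text{for }|u|\le\delta^{-2}.$$

Put $Z=\sum_lc_lw_{s_l}\in\mathrm{OP}^0$. The matrix entries of $Z$ and $Z^*$ are $\psi(\nu_k-\nu_j)w_{kj}$ and $\psi(\nu_j-\nu_k)w_{kj}$.

Below, constants are independent of $\delta$, and $o(1)$ refers to $d\to\infty$ at fixed $\delta$. Lemma 3 gives $\tau_d((\delta^{-2},\infty))\le C\delta^2$. Thus $\psi-\psi_\delta$ and $\psi(-\,\cdot)$ have norm $O(\delta)$ in $L^2(\tau_d)$. In particular,

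$$\|Z^*\|_0=O(\delta),\qquad \|Z^\dagger\|_w=O(\delta)+o(1).$$

The functions $\psi_\delta/u$ and $\psi_\delta^2/u$ are bounded and continuous on $[0,\infty)$. By Lemma 3, both $\langle Z,w\rangle_0$ and $\|Z\|_0^2$ equal $\mathcal E(w)+O(\delta)+o(1)$. Apply (14) with $Z_1=Z$ and $Z_2\in\{w,Z\}$. The adjoint terms are $O(\delta)+o(1)$, so the same asymptotic holds for $\langle Z,w\rangle_w$ and $\|Z\|_w^2$.

Expanding $\|w-Z\|_w^2$ now gives

$$\mathcal E_d=\mathcal E(w)+\|w-Z\|_w^2+O(\delta)+o(1). \tag{15}$$

By (10) and Lemma 3,

$$0\le\|w-Z\|_w^2\le C\int(1-\psi)^2d\tau_d\le C\nu^{1-n}N_d(\delta)+C\delta. \tag{16}$$

*Step 3: conclusion.* Letting $\delta\to0$ in (15) gives $\liminf\mathcal E_d\ge\mathcal E(w)$. By (16), $\mathcal E_d\to\mathcal E(w)$ along any sequence of cutoffs for which $\limsup\nu^{1-n}N_d(\delta)=O(\delta)$. If periodic geodesics have measure zero, (F1) gives this for the whole sequence, proving (c).

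On an arbitrary manifold, the frequencies in $[l-1,l+2]$ number $O(l^{n-1})$. Apply the Hardy–Littlewood weak maximal inequality to their counting measure. It gives $\Lambda_l\in[l,l+1]$ such that

$$\#\{j:|\nu_j-\Lambda_l|\le\delta\}\le C\delta\,l^{n-1}\qquad\text{for all }0<\delta\le1.$$

The cutoffs $d=\#\{j:\nu_j\le\Lambda_l\}$ lie at spectral gaps and satisfy the required condition. This proves (b). □

### A.4 Passage to graphs: proofs of Theorems 1 and 2

Fix $d$. For a continuous finite-rank kernel $X$, let $[X]$ be the matrix $(X(x_i,x_j))$. Write $X_N\simeq X$ if $\|X_N-[X]\|_F/N\to0$ in probability and, with probability tending to one, the rank of $X_N$ is bounded independently of $N$.

The law of large numbers, applied to a finite basis of the ranges, has two consequences. If $X_N\simeq X$ and $Y_N\simeq Y$, then $X_NY_N/N\simeq XY$. Also, the trace, Frobenius norm and spectral norm of $X_N/N$ converge to their counterparts for $X$.

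The unnormalized continuum coordinate vectors have length bounded below, because their first coordinate is a nonzero constant. Thus (3) and the inequality

$$\Big|\frac z{|z|}-\frac{z'}{|z'|}\Big|\le\frac{2|z-z'|}{|z'|}$$

give mean-square convergence of the normalized rows. Hence $G_N\simeq G$, $J_N\simeq J$ and, since $h$ is continuous, $\widetilde G_N\simeq\widetilde G$. The continuum normalized coordinates are linearly independent. Therefore $NP_N^\circ\simeq P^\circ$, where $P_N^\circ$ projects onto $\mathrm{col}\,\Phi$.

The projector $P_N$ itself need not converge. However, $P_N=P_N^\circ+vv^\top$, where $v$ is zero or a unit vector, and

$$Q_NJ_NP_N-Q_N^\circ J_NP_N^\circ=Q_NJ_Nvv^\top-vv^\top J_NP_N^\circ. \tag{17}$$

The right side has Frobenius norm at most $2\|J_N\|_2$.

*Proof of Theorem 2.* By (9), the correction (17) changes the ratio in (5) by $O(d^{-1/2})$, which is $O(\nu^{-1})$ since $n\ge2$. Divide (12) by the value of $\|dJ\|_{\rm HS}$ in (9), and apply Lemma 4. □

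*Proof of Theorem 1.* The two norm bounds follow from (7)–(9).

For the energy share, $\|\Psi\|_F^2=N$ and $\|P_N\Psi\|_F^2=\operatorname{tr}P_NJ_N$. The vector $v$ contributes $O(N/d)$ to this trace. By (7), (8) and (13),

$$d\operatorname{tr}P^\circ J=\operatorname{tr}\Pi Tw+o(d)=\sum_{j\le d}h(\nu_j/\nu)\,w_{jj}+o(d).$$

Integrating (F1) against $w$ gives $\sum_{\nu_j\le s}w_{jj}\sim(2\pi)^{-n}\omega_ns^n$. The displayed sum is therefore $d\int_{|\xi|\le1}p*p+o(d)$. □

### A.5 Fitted scores: proof of Theorem 3

All norms of fitting operators are taken between rms norms. "With high probability" refers to the iterated limit in the theorem.

**Perturbing the kernel.** Let $K$ and $K'=K-X$ be positive semidefinite, and let $U,\eta$ solve (2) for $K$. Then $U-X_{:,S}\eta$ solves (2) for $K'$ with target $y-X_{SS}\eta$. Hence

$$\mathcal S_Ky-\mathcal S_{K'}y=(X_{:,S}-\mathcal S_{K'}X_{SS})\,\eta. \tag{18}$$

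Equation (2) gives $\eta^\top y=\|\eta\|_2^2+\eta^\top K_{SS}\eta$. Therefore $\|\eta\|_2\le\|y\|_2$ and $\eta^\top K_{SS}\eta\le\|y\|_2^2$. It follows that

$$\|\mathcal S_K-\mathcal S_{K'}\|\le(1+\|\mathcal S_{K'}\|)\,|X|_S,\qquad |X|_S:=\sqrt{m/N}\,\|X_{:,S}\|_2+\|X_{SS}\|_2. \tag{19}$$

**Bounding the fits.** We have $\|K_{:,S}\eta\|_2^2\le\|K\|_2\,\eta^\top K_{SS}\eta$ and $c=\mathbf 1^\top(y-K_{SS}\eta)/m$. Cauchy–Schwarz gives

$$\|\mathcal S_K\|\le1+\sqrt{m\|K\|_2/N}+\sqrt{\mathbf 1^\top K_{SS}\mathbf 1/m}.$$

For large $N$, every kernel used below has $\|K\|_2\le CN/m$ and $\operatorname{tr}K\le CN$, by Lemma 2 and $m\ge d$. Consequently

$$\mathbb E_S\,\mathbf 1^\top K_{SS}\mathbf 1\le\frac mN\operatorname{tr}K+\frac{m^2}N\|K\|_2\le Cm.$$

The fitting operators are thus bounded in probability, uniformly in $d$. The bound is also uniform in $\gamma$, because $K_\gamma\preceq K_0+K_1$.

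**Lemma 5 (Sampling a small kernel).** *Let $X_N\simeq X$ be symmetric, with $\operatorname{rank}X\le Cd^2$ and $\|X\|_\star\le C\nu^{-1/2}$. With high probability, $|X_N/m|_S\le\nu^{-1/2}\log^2d$.*

*Proof.* Put $\Xi=X_N-[X]$. Its spectral decomposition gives the second of the relations

$$\mathbb E_S\|\Xi_{:,S}\|_F^2=\frac mN\|\Xi\|_F^2,\qquad \mathbb E_S\|\Xi_{SS}\|_2\le\frac mN\sqrt{\operatorname{rank}\Xi}\,\|\Xi\|_F.$$

Hence $|\Xi|_S\to0$ in probability as $N\to\infty$. It remains to treat $[X]$, which we rescale so that $\|X\|_\star=1$.

The labeled points are independent with law $\mu$. As $N\to\infty$, $N^{-1}\|[X]_{:,S}\|_2^2$ approaches the norm of the Gram matrix of the functions $X(\cdot,x_i)$, $i\in S$. By (F4),

$$\mathbb E\Big\|\sum_{i\in S}X(\cdot,x_i)\otimes X(\cdot,x_i)\Big\|\le C(m+d\log m). \tag{20}$$

The diagonal of $[X]_{SS}$ has norm at most $d$. Averaging over a uniformly random subset $I\subseteq S$ bounds the norm of the off-diagonal part by $2\,\mathbb E_I\|[X]_{I,S\setminus I}\|_2$.

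Given $I$ and its points, the columns of this block are independent. The sum of their second-moment matrices has expected norm at most $Cm(m+d\log m)$, by (20). Given its own point, each column has a squared norm that is a sum of independent terms bounded by $d^2$, with total mean at most $md$. The scalar Chernoff bound shows that the largest squared column norm has expectation at most $C(md+d^2\log m)$. A second use of (F4) gives

$$\mathbb E\|[X]_{SS}\|_2\le C(m+d\log m).$$

Finally, $d\log m\le m\log d$ for $m\ge d\ge3$. Undo the rescaling and apply Markov's inequality. □

**Part (a).** Apply (19) and Lemma 5 to $X=d(J-\widetilde G)/b$, using (7) and (8).

**Part (b).** If $w\equiv1$, then $P_w=\Pi$ commutes with $\widehat J=T$. By (7), (8) and submultiplicativity,

$$X=\frac db\,(P^\circ J+JP^\circ-2P^\circ JP^\circ)$$

has $\|X\|_\star=O(\nu^{-1/2})$. Let $X_N\simeq X$ be its graph counterpart. Adding (17) to its transpose gives

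$$K_1-K_\gamma=(1-\gamma)\big(X_N/m+vv'^\top+v'v^\top\big),\qquad v'=(Q_N-P_N^\circ)J_Nv/\alpha_q.$$

The residual $\eta$ of the Full fit is linear in $y$ and does not depend on $\gamma$. On the subspace where $v_S^\top\eta=v_S'^\top\eta=0$, the rank-two term drops out of (18). Lemma 5 bounds the remaining term.

**Part (c).** The number $k_\epsilon$ counts the singular values of $\mathcal S_{K_1}-\mathcal S_{K_0}$ that exceed $\epsilon$. We reduce this operator to the cross block and then count.

*Reduction.* Make three replacements:

1. Replace $P_N$ by $P_N^\circ$. By (17) and (18), this changes the difference by an operator of rank at most two.
2. Replace $dG,dJ,P^\circ$ by $\widehat G,\widehat J,P_w$, and evaluate the resulting kernels at the vertices. By (19) and Lemmas 2 and 5, this changes the difference by $o(1)$ in norm.
3. Remove the intercept. This changes each fitting operator by an operator of rank at most one.

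Let $V$ hold the vertex values of a $\mu$-orthonormal basis of $\operatorname{span}\{e_j:\nu_j\le2\nu\}$. The two kernels are now $H^{-1}+VC_iV^\top/m$, for $i=0,1$, with $C_i\succeq0$ and $\|C_i\|_2\le C$. The matrix $b(C_1-C_0)$ represents $P_w\widehat JQ_w+Q_w\widehat JP_w$.

Put $\Omega=I+(H^{-1})_{SS}$ and $\Sigma=V_S^\top\Omega^{-1}V_S/m$. Solving the normal equations gives the fits

$$(H^{-1})_{:,S}\,\eta+V(I+C_i\Sigma)^{-1}C_i\,V_S^\top\Omega^{-1}y/m.$$

The first term has operator norm at most $\sigma^{-1}\sqrt{m/N}$, which tends to zero. The difference of the second terms is the operator

$$V(I+C_1\Sigma)^{-1}(C_1-C_0)(I+\Sigma C_0)^{-1}V_S^\top\Omega^{-1}/m. \tag{21}$$

The rows of $V$ have squared norm $O(d)$ by (F1). Since $m/(d\log d)\to\infty$, (F4) gives $\frac12I\preceq V_S^\top V_S/m\preceq2I$ with high probability. Also $V^\top V/N\to I$ and $I\preceq\Omega\preceq(1+\sigma^{-1})I$. Thus $\Sigma$ and its inverse are bounded. So are

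$$I+C_i\Sigma=\Sigma^{-1/2}(I+\Sigma^{1/2}C_i\Sigma^{1/2})\Sigma^{1/2}$$

and its inverse. The singular values of (21) are therefore comparable to those of $C_1-C_0$. By (10), they are comparable to those of $\Pi^\perp Tw\Pi$, each repeated twice.

*Upper bound.* By (11) and Lemma 3, $\|\Pi^\perp Tw\Pi\|_{\rm HS}^2=O(\nu^{n-1})$. Hence $k_\epsilon\le C\epsilon^{-2}\nu^{n-1}$.

*Lower bound.* Since $w$ is nonconstant, there is $R$ with $\int_{[0,R)}u^2d\beta>0$. Lemma 3 gives $\tau_d([0,R])\ge c>0$ for large $d$.

Consider the columns of $\Pi^\perp w\Pi$ with $\nu-R\le\nu_j\le\nu$. This block has squared Hilbert–Schmidt norm at least $c\nu^{n-1}$, rank at most $C\nu^{n-1}$, and operator norm at most $\|w\|_\infty$. It therefore has at least $c'\nu^{n-1}$ singular values above some $c'>0$, and so does $\Pi^\perp w\Pi$.

By (11), the error in replacing $h(1)\Pi^\perp w\Pi$ by $\Pi^\perp Tw\Pi$ has only $O(\nu^{n-2})$ singular values above $h(1)c'/2$. Weyl's inequality leaves at least $c'\nu^{n-1}-O(\nu^{n-2})$ singular values of $\Pi^\perp Tw\Pi$ above that level.

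The three replacements shift the index of a singular value by at most four and its value by $o(1)$. Since $\nu^{n-1}\asymp d^{1-1/n}$, part (c) follows. □
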